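# The optimal omega ratio under risk constraints: exact values in complete and incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper maximizes the omega ratio under a price constraint, an optional return constraint and a constraint given by a sublinear risk measure on $L^p$. The threshold exceeds the riskless payoff of the budget, and the Slater condition is assumed. The optimal value is expressed exactly through risk-adjusted stochastic discount factors, whether or not the market is complete, and also in the non-convex case where it is below one. Its finiteness is characterized for two classes of coherent risk measures. In complete markets with a standard deviation constraint, the optimal payoff is identified and shown to be unique whenever the optimal ratio exceeds one. Without the return constraint, further explicit formulas are obtained in complete markets, including the asymptotic size of the optimum in the Black–Scholes model. Lastly, the Heston model is studied with only the stock and the bond traded and with a positive risk premium proportional to the variance. There, some coherent risk measure keeps omega bounded if and only if the leverage effect is strong enough, and the critical correlation is explicit.

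**Key words** Omega Ratio, Stochastic Discount Factor, Risk Measure, Incomplete Market, Heston Model.

**A.M.S. Classification.** 91G10, 91G70, 90C32, 90C46.

**J.E.L. Classification.** G11, G12, C61.

## 1 Introduction

The omega ratio (Shadwick and Keating, 2002) divides the expected gain above a threshold by the expected loss below it. It is therefore a natural performance measure for skewed payoffs. Its maximization reduces to linear programming when values above one can be reached (Mausser *et al.*, 2006), but in general there may be many local maxima (Kane *et al.*, 2009).

In arbitrage-free models the maximum is governed by the stochastic discount factor (SDF). Bernardo and Ledoit (2000) identified the best gain-loss ratio with the least quotient between the supremum and the infimum of an SDF. Biagini and Pınar (2013) proved this on general probability spaces, allowing for incompleteness and a random endowment but not for risk constraints. The quotient is infinite in the Black–Scholes model, and Bernard *et al.* (2019) discuss the resulting ill-posedness. Coherent risk constraints may also fail to bind for other objectives (Armstrong and Brigo, 2019; Herdegen and Khan, 2022).

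The closest work is Balbás, Balbás and Balbás (2018), henceforth BBB; see Balbás *et al.* (2021) for a later development that also covers reinsurance. The main results of BBB concern complete markets. Their Theorem 23 shows that the optimal omega under price and return constraints equals the quotient above. Their Theorem 29 adds a risk constraint and gives three sufficient conditions for the optimum to be infinite. For the standard deviation it determines whether the optimum exceeds one and, if it does, bounds it by the same quotient. The optimal value under a risk constraint is thus left undetermined whenever it is finite, and the bound is infinite in the Black–Scholes model.

The paper is organized as follows. Section 2 fixes the framework, which is that of BBB without completeness. Section 3 contains the general results. Theorem 3 gives the optimal value, both above and below one. Theorem 5 gives necessary and sufficient conditions for finiteness for two classes of coherent risk measures, and shows that the standard deviation makes the optimum finite in every market with a strictly positive square-integrable SDF. For values above one the duality argument follows Biagini and Pınar (2013). Values below one require a different formula.

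Section 4 solves the dual problem in complete markets. Under a standard deviation constraint, and when the optimal ratio exceeds one, the unique optimal payoff is the threshold plus a long put and a short call on the SDF (Theorem 7). In the Black–Scholes model without return constraint, the optimal ratio is asymptotic to $\exp(4\vartheta\sqrt{\ln(1/\delta)})$ as $\delta\downarrow0$ (Corollary 8). Here $\vartheta$ is the standard deviation of the logarithm of the SDF, and $\delta$ is the excess of the threshold over the riskless payoff per unit of permitted risk. Theorems 9 and 10 treat the absolute deviation and the Conditional Value at Risk (CVaR), also without return constraint.

Section 5 shows that incompleteness can reverse the conclusion of BBB. Consider the Heston model with only the stock and the bond traded, risk premium $\lambda V$ with $\lambda>0$, mean reversion $\kappa$, volatility of variance $\xi$ and correlation $\chi$. Some coherent risk constraint makes the optimal omega finite if and only if $\lambda\xi\le-2\kappa\chi$ (Theorem 13). Section 6 concludes.

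## 2 Background and notation

Fix a probability space $(\Xi,\mathcal F,\mathbb P)$, an exponent $p\in[1,\infty)$ and its conjugate $q$. The essential infimum and supremum of a random variable $u$ are denoted by $\underline u$ and $\overline u$. Put

$$H(u):=\overline u/\underline u\quad\text{if }0<\underline u\le\overline u<\infty,\qquad H(u):=\infty\quad\text{otherwise.}$$

The marketed claims form a closed subspace $S\subset L^p$ with $1\in S$, and the market is complete if $S=L^p$. The forward price of $y\in S$ is $\mathbb E(z_\Pi y)$, where $z_\Pi\in L^q$, $z_\Pi>0$ almost surely and $\mathbb E(z_\Pi)=1$. Let $S^\perp\subset L^q$ be the annihilator of $S$. Every element of

$$\mathcal Z:=z_\Pi+S^\perp$$

yields the same prices and will be called an SDF, even if it takes negative values.

As in BBB, a risk measure is a function

$$\rho(y)=\max\{-\mathbb E(wy);\ w\in\Delta\},\qquad y\in L^p,$$

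where $\Delta\subset L^q$ is convex and $\sigma(L^q,L^p)$-compact, contains a constant $\tilde E\ge0$, and consists of variables with mean $\tilde E$. By separation,

$$\Delta=\{w\in L^q;\ -\mathbb E(wy)\le\rho(y)\ \ \forall y\in L^p\}.\tag{1}$$

The measure is *coherent* if $\tilde E=1$ and every $w\in\Delta$ is non-negative (Artzner *et al.*, 1999). It is a *deviation* if $\tilde E=0$. For the standard deviation $\sigma_2$, the absolute deviation $\sigma_1$ and $CVaR_{1-\alpha}$ with $0<\alpha<1$, the sets $\Delta$ are, respectively (Rockafellar *et al.*, 2006),

$$\{\mathbb E(w)=0,\ \|w\|_2\le1\},\qquad\{\mathbb E(w)=0,\ \overline w-\underline w\le2\},\qquad\{\mathbb E(w)=1,\ 0\le w\le1/\alpha\}.\tag{2}$$

We will call $\rho$ *tail-sensitive* if there exists $\varepsilon>0$ such that

$$\rho(y)\ge-\tilde E\,\mathbb E(y)+\varepsilon\|(y-\mathbb E(y))^-\|_p,\qquad y\in L^p.$$

Examples are $\sigma_2$ on $L^2$ and the mean-semideviation $-\mathbb E(y)+\varepsilon\|(y-\mathbb E(y))^-\|_p$, which is coherent for $0<\varepsilon\le1$ (Fischer, 2003). If $\rho$ is tail-sensitive, Hölder's inequality and (1) give

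$$g\ge0,\ \|g\|_q\le\varepsilon\ \Longrightarrow\ \tilde E+g-\mathbb E(g)\in\Delta.\tag{3}$$

Write $\Omega(x):=\mathbb E(x^+)/\mathbb E(x^-)$. Given a threshold $k$, the quantity to be computed is

$$\Omega^*:=\sup\{\Omega(y-k);\ y\in S,\ \mathbb E(z_\Pi y)\le c,\ \mathbb E(y)\ge m,\ \rho(y)\le R\}.\tag{4}$$

The return constraint, the risk constraint or both may be absent, which covers the four feasible sets of BBB.

**Assumption 1.** Throughout the paper $k>c$, and some $y\in S$ satisfies the imposed constraints of (4) with strict inequalities (Slater condition). □

Put $d_0:=k-c>0$, $d_1:=m-k$ and $d_2:=R+\tilde Ek$. Then $\Omega^*$ is the supremum of $\Omega$ on the convex set

$$X:=\{x\in S;\ \mathbb E(z_\Pi x)\le-d_0,\ \mathbb E(x)\ge d_1,\ \rho(x)\le d_2\}.$$

Every $x\in X$ has a negative price, so $\mathbb E(x^-)>0$.

## 3 Optimizing omega in an arbitrary market

### 3.1 The optimal value

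Define the set of *risk-adjusted SDFs*

$$\mathcal A:=\{z-s-tw;\ z\in\mathcal Z,\ w\in\Delta,\ s,t\ge0,\ td_2\le d_0+sd_1\}.\tag{5}$$

Here $s=0$ if there is no return constraint, and $t=0$ if there is no risk constraint. Consider also the closed convex cone

$$K:=\{u\in L^q;\ \mathbb E(ux)\le0\ \ \forall x\in X\}.$$

**Lemma 1** *$\mathcal A\subset K$. Conversely, every $u\in K$ with $\mathbb E(u)>0$ is a positive multiple of an element of $\mathcal A$.*

**Proof.** If $x\in X$ and $u=z-s-tw\in\mathcal A$, then

$$\mathbb E(ux)=\mathbb E(zx)-s\mathbb E(x)-t\mathbb E(wx)\le-d_0-sd_1+td_2\le0.\tag{6}$$

Conversely, let $u\in K$ with $\mathbb E(u)>0$. The convex problem of maximizing $\mathbb E(ux)$ on $X$ satisfies the Slater condition and has a finite, non-positive value. Hence it has Lagrange multipliers (Luenberger, 1969, Section 8.3). That is, there are $\nu_0,\nu_1,\nu_2\ge0$, equal to zero for absent constraints, such that

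$$\mathbb E(ux)-\nu_0(\mathbb E(z_\Pi x)+d_0)+\nu_1(\mathbb E(x)-d_1)-\nu_2(\rho(x)-d_2)\le0,\qquad x\in S.$$

Taking $x=0$ gives $\nu_2d_2\le\nu_0d_0+\nu_1d_1$. Replacing $x$ by $nx$ and letting $n\to\infty$ gives

$$\mathbb E((u-\nu_0z_\Pi+\nu_1)x)\le\nu_2\rho(x),\qquad x\in S.$$

By the Hahn–Banach theorem, the linear form on the left extends from $S$ to a linear form on $L^p$ dominated by $\nu_2\rho$. By (1), the extension is $x\mapsto-\nu_2\mathbb E(wx)$ for some $w\in\Delta$. Thus

$$u-\nu_0z_\Pi+\nu_1+\nu_2w\in S^\perp.$$

Since $1\in S$, we get $\nu_0=\mathbb E(u)+\nu_1+\nu_2\tilde E>0$. Therefore $u/\nu_0\in\mathcal A$. □

**Lemma 2** *a) If $\beta\ge1$, then $\Omega^*\le\beta$ if and only if some $u$ with $1\le u\le\beta$ belongs to $K$.*

*b) If $0<\beta\le1$, then $\Omega^*\le\beta$ if and only if every $u$ with $\beta\le u\le1$ belongs to $K$. It suffices to check $u=\beta+(1-\beta)1_F$ for $F\in\mathcal F$.*

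**Proof.** The inequality $\Omega^*\le\beta$ means that

$$U_\beta(x):=\mathbb E(x^+)-\beta\mathbb E(x^-)\le0,\qquad x\in X.$$

*a)* We have $U_\beta(x)=\min\{\mathbb E(ux);\ 1\le u\le\beta\}$. This order interval is convex and $\sigma(L^\infty,L^1)$-compact, $X$ is convex, and the pairing is bilinear and separately continuous. The minimax theorem (Sion, 1958) yields

$$\sup_{x\in X}U_\beta(x)=\min_{1\le u\le\beta}\ \sup_{x\in X}\mathbb E(ux).$$

*b)* Now $U_\beta(x)=\max\{\mathbb E(ux);\ \beta\le u\le1\}$, and the maximum is attained at $u=\beta+(1-\beta)1_{\{x>0\}}$. □

**Theorem 3** *a) We have*

$$\max\{1,\Omega^*\}=\inf\{H(u);\ u\in\mathcal A\},\tag{7}$$

*and the infimum is attained if it is finite. In particular, $\Omega^*\le1$ if and only if $\mathcal A$ contains a positive constant.*

*b) If $\mathcal A$ contains a positive constant, then $\Omega^*=\zeta^*/(1+\zeta^*)$, where*

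$$\zeta^*:=\sup_{F\in\mathcal F}\ \inf\{\zeta>0;\ \zeta+1_F\text{ is a positive multiple of an element of }\mathcal A\}.\tag{8}$$

*The conventions are $\inf\varnothing=\infty$ and $\Omega^*=1$ for $\zeta^*=\infty$.*

**Proof.** *a)* Let $u\in\mathcal A$ with $H(u)<\infty$. Then $u/\underline u\in K$ takes values in $[1,H(u)]$, so $\max\{1,\Omega^*\}\le H(u)$ by Lemma 2*a*.

If $\beta=\max\{1,\Omega^*\}$ is finite, Lemma 2*a* provides $u\in K$ with $1\le u\le\beta$. By Lemma 1, a positive multiple of $u$ lies in $\mathcal A$, and its $H$-value is at most $\beta$.

*b)* Let $\zeta>0$. By Lemma 2*b*, $\Omega^*\le\zeta/(1+\zeta)$ if and only if $\zeta+1_F\in K$ for every $F$. Since $K$ is a closed convex cone containing $1$, each set $\{\zeta>0;\ \zeta+1_F\in K\}$ is either empty or a half-line that is unbounded above and closed in $(0,\infty)$. By Lemma 1, it is the set appearing in (8). Hence $\Omega^*\le\zeta/(1+\zeta)$ if and only if $\zeta\ge\zeta^*$. Together with $0\le\Omega^*\le1$, this proves the formula. □

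**Remark 4** The number $\ln H(u)$ is Hilbert's projective distance between $u$ and $1$. Thus $\ln\Omega^*$ is a signed distance: it is the distance from $1$ to $K$ if $1\notin K$, and minus the distance from $1$ to the complement of $K$ if $1\in K$ (Lemma 2).

In a complete market with non-constant $z_\Pi$ and no risk constraint, $\mathcal A$ consists of $z_\Pi$ and possibly some variables $z_\Pi-s$ with $s>0$. Since $H(z_\Pi-s)\ge H(z_\Pi)>1$, formula (7) reduces to Theorem 23 of BBB. □

### 3.2 Finiteness of the optimal value

**Theorem 5** *Suppose that the risk constraint is imposed.*

*a) Let $\rho$ be coherent. If $\Omega^*<\infty$, then some $z\in\mathcal Z$ satisfies $\underline z>0$. If $\rho$ is also tail-sensitive, the converse holds.*

*b) Let $\Delta\subset L^\infty$. If $\Omega^*<\infty$, then some $z\in\mathcal Z$ is bounded. If $\rho$ is also coherent, then $\Omega^*<\infty$ if and only if some $z\in\mathcal Z$ satisfies $H(z)<\infty$.*

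*c) If $\rho$ is a tail-sensitive deviation, then $\Omega^*<\infty$.*

**Proof.** If $\Omega^*<\infty$, Theorem 3*a* gives an SDF $z=u+s+tw$ with $H(u)<\infty$. If $\rho$ is coherent, then $z\ge\underline u>0$. If $\Delta\subset L^\infty$, then $z$ is bounded. Conversely $\mathcal Z\subset\mathcal A$, so an SDF with $H(z)<\infty$ forces $\Omega^*<\infty$. This proves *b)* and the first part of *a)*.

Now let $\rho$ be tail-sensitive. Take $z\in\mathcal Z$ with $z\ge0$, and $t>0$ with $td_2\le d_0$. As $b\uparrow\overline z$, the norm $\|(z-b)^+\|_q$ tends to zero. This is clear if $z$ is bounded, and otherwise $q<\infty$ and dominated convergence applies. Choose $b\in(0,\overline z)$ with $\|(z-b)^+\|_q\le t\varepsilon$. By (3) with $g=(z-b)^+/t$, the bounded variable

$$u:=z-t(\tilde E+g-\mathbb E(g))=\min\{z,b\}+\mathbb E((z-b)^+)-t\tilde E$$

belongs to $\mathcal A$.

In case *c)* take $z=z_\Pi$, so that $u\ge\mathbb E((z-b)^+)>0$. In case *a)* take $z$ with $\underline z>0$, and choose $t<\underline z$ and $b>t$, so that $u\ge\min\{\underline z,b\}-t>0$. In both cases $H(u)<\infty$, and (7) applies. □

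**Remark 6** For $\mathcal Z=\{z_\Pi\}$, the necessary conditions in *a)* and *b)* contain Statements *a)*, *b)* and *c)* of Theorem 29 of BBB. The criteria of Theorem 5 do not involve $k,c,m,R$ beyond Assumption 1. They show that a CVaR constraint never turns an infinite optimum into a finite one. A mean-semideviation constraint does so exactly when the price constraint alone gives an infinite optimum and some SDF is bounded away from zero. □

## 4 Complete markets and optimal omega

Throughout this section $S=L^p$, and $z:=z_\Pi$ is not constant. If $\rho$ is a deviation, then $d_2=R>0$, and we write

$$\delta:=(k-c)/R.$$

For a deviation without return constraint, $0\in\Delta$ and (5) give

$$\mathcal A=z-\delta\Delta.\tag{9}$$

All these variables have mean one. So $\zeta+1_F$ is admissible in (8) if and only if

$$\omega(z-1)-(1_F-\mathbb P(F))\in\omega\delta\Delta,\qquad\text{where }\omega:=\zeta+\mathbb P(F).\tag{10}$$

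### 4.1 Standard deviation constraints

Let $p=2$, $\rho=\sigma_2$ and $\sigma:=\sigma_2(z)$. For $A<B$ put

$$h:=(A-z)^+-(z-B)^+,\qquad G:=\mathbb E((A-z)^+),\qquad L:=\mathbb E((z-B)^+).$$

**Theorem 7** *a) Suppose that $\delta<\sigma$. There exist $\gamma>0$ and $A<B$ such that $G>L>0$ and*

$$\begin{cases}\gamma\sigma_2(h)=R,\qquad\gamma\mathbb E(zh)=-d_0,\\ AG-BL\ge(G-L)^2,\qquad\gamma(G-L)\ge d_1,\end{cases}\tag{11}$$

*where at least one of the two inequalities is an equality. Without return constraint, the last inequality is omitted and the first one is an equality. For every such triple, $\Omega^*=G/L$, and $k+\gamma h$ is the unique solution of (4). Without return constraint, moreover, $\sigma_2(h)=\delta$.*

*b) If $\delta=\sigma$, then $\Omega^*=1$.*

*c) Suppose that $\delta>\sigma$ and there is no return constraint. Put $C_F:=\mathbb P(F)-\mathbb E(z1_F)$. Then $\Omega^*=\zeta^*/(1+\zeta^*)$ with*

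$$\zeta^*=\sup_{F\in\mathcal F}\left\{\frac{C_F+\sqrt{C_F^2+(\delta^2-\sigma^2)\mathbb P(F)(1-\mathbb P(F))}}{\delta^2-\sigma^2}-\mathbb P(F)\right\}.$$

*If $z$ has a continuous distribution, only the events $F=\{z\le\theta\}$, $\theta\in\mathbb R$, need be considered.*

**Proof.** For $x\in X$,

$$\mathbb E(x)=\mathbb E(zx)-\operatorname{Cov}(z,x)\le R(\sigma-\delta).$$

Equality holds for a suitable constant minus $Rz/\sigma$. This claim belongs to $X$, because it maximizes the mean under the other two constraints and $X\neq\varnothing$. Since $\Omega(x)=1+\mathbb E(x)/\mathbb E(x^-)$, this proves *b)*, and shows that $\Omega^*>1$ if $\delta<\sigma$.

*a) Existence of a solution.* By Theorem 5*c*, $\beta:=\Omega^*\in(1,\infty)$. The set $\{x\in X;\ \mathbb E(x)\ge0\}$ is closed, convex and bounded in $L^2$, hence weakly compact. A maximizing sequence in this set satisfies

$$U_\beta(x_n)=(\Omega(x_n)-\beta)\mathbb E(x_n^-)\to0.$$

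Since $U_\beta$ is concave and continuous, a weak cluster point $x$ satisfies $U_\beta(x)\ge0$ and is therefore optimal.

*Uniqueness and shape.* Fix $u=z-s-tw\in\mathcal A$ with $H(u)=\beta$, and put $a=\underline u$, $b=\overline u$. For every optimal $x$ we have $\mathbb E(x)>0$ and

$$0=a\mathbb E(x^+)-b\mathbb E(x^-)\le\mathbb E(ux).$$

By (6), equality holds here and at every step of (6). Hence $u=a$ on $\{x>0\}$, $u=b$ on $\{x<0\}$, and

$$\mathbb E(zx)=-d_0,\qquad s\mathbb E(x)=sd_1,\qquad tR=d_0+s\mathbb E(x)>0,\qquad-\mathbb E(wx)=R.$$

The last identity is a case of equality in the Cauchy–Schwarz inequality. So $\sigma_2(x)=R$ and $x-\mathbb E(x)=-Rw$. This and $\mathbb E(zx)=-d_0$ determine $x$, which is therefore unique.

Put $\gamma=R/t$, $\theta=s+\mathbb E(x)/\gamma$, $A=a+\theta$ and $B=b+\theta$. Then $x=\gamma(u+\theta-z)$. Thus $x=\gamma(A-z)$ on $\{x>0\}$, $x=\gamma(B-z)$ on $\{x<0\}$, and $A\le z\le B$ on $\{x=0\}$. In other words, $x=\gamma h$.

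It follows that $G>L>0$ and $\theta=s+G-L$. The identity $aG=bL$ becomes

$$AG-BL=(G-L)^2+s(G-L).$$

Since either $s=0$ or $\mathbb E(x)=d_1$, the triple has all the required properties.

*Sufficiency.* Given any such triple, $x=\gamma h\in X$ and $\Omega(x)=G/L$. Put

$$\theta=\frac{AG-BL}{G-L},\qquad s=\theta-(G-L)\ge0,\qquad a=A-\theta,\qquad b=B-\theta.$$

Then $aG=bL$, so $a(G-L)=(B-A)L>0$.

The variable $u=z+h-\theta$ takes values in $[a,b]$. It equals $a$ on $\{x>0\}$ and $b$ on $\{x<0\}$, so $\mathbb E(ux)=0$. Besides, $u=z-s-tw$ with $t=\sigma_2(h)$ and $w=(\mathbb E(h)-h)/t\in\Delta$. Using (11) and $s\mathbb E(x)=sd_1$, we obtain

$$0=\mathbb E(ux)=-d_0-sd_1+tR.$$

Hence $u\in\mathcal A$, and (7) gives $\Omega^*\le b/a=G/L$. Without return constraint, $s=0$ and so $t=\delta$.

*c)* By (2), condition (10) reads

$$(\delta^2-\sigma^2)\omega^2-2C_F\omega-\mathbb P(F)(1-\mathbb P(F))\ge0.$$

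The smaller root is non-positive, so the condition says that $\omega$ is at least the larger root. The infimum in (8) is therefore the positive part of the expression in braces. That expression vanishes for $F=\varnothing$, so the positive part can be dropped from the supremum.

For fixed $\mathbb P(F)$, the expression is non-decreasing in $C_F$. If $z$ has a continuous distribution, $C_F$ is largest on a lower level set of $z$. □

**Corollary 8** *(Black–Scholes model) Let $z=\exp(\vartheta g-\vartheta^2/2)$, with $g$ standard normal and $\vartheta>0$. Under a standard deviation constraint and no return constraint,*

$$\Omega^*=(1+o(1))\exp\left(4\vartheta\sqrt{\ln(1/\delta)}\right)\qquad\text{as }\delta\downarrow0.$$

**Proof.** Take $A$ and $B$ from Theorem 7*a*. Then

$$\delta^2=\operatorname{Var}(h)=\operatorname{Var}((A-z)^+)+\operatorname{Var}((z-B)^+)+2GL.$$

The first variance on the right is positive and non-decreasing in $A>0$. The second is positive and non-increasing in $B$. Hence $A\to0$ and $B\to\infty$.

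Moreover $(G-L)^2\le G^2$, and $G^2$ is bounded both by $AG\,\mathbb P(z<A)$ and by $\mathbb E(h^2)\mathbb P(z<A)$. Since $AG-BL=(G-L)^2$, it follows that

$$AG\sim BL,\qquad\mathbb E(h^2)\sim\delta^2,\qquad\Omega^*=G/L\sim B/A.\tag{12}$$

Write $A=\exp(-\vartheta\ell_1-\vartheta^2/2)$ and $B=\exp(\vartheta\ell_2-\vartheta^2/2)$, and let $\varphi$ be the standard normal density. For $j=1,2$,

$$\mathbb E\big(((A-z)^+)^j\big)=A^j\varphi(\ell_1)\int_0^\infty(1-e^{-\vartheta v})^je^{-\ell_1v-v^2/2}\,dv\sim\frac{j!\,\vartheta^jA^j\varphi(\ell_1)}{\ell_1^{j+1}}.$$

In the same way, $\mathbb E\big(((z-B)^+)^j\big)\sim j!\,\vartheta^jB^j\varphi(\ell_2)/\ell_2^{j+1}$. Furthermore,

$$A^2\varphi(\ell_1)=e^{\vartheta^2}\varphi(\ell_1+2\vartheta),\qquad B^2\varphi(\ell_2)=e^{\vartheta^2}\varphi(\ell_2-2\vartheta).$$

The first relation in (12) now gives $\varphi(\ell_1+2\vartheta)/\ell_1^2\sim\varphi(\ell_2-2\vartheta)/\ell_2^2$. Thus $\ell_1\sim\ell_2$, and then $\ell_2-2\vartheta=\ell_1+2\vartheta+o(1)$. The second relation gives

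$$(\ell_1+2\vartheta)^2=4\ln(1/\delta)+O(\ln\ell_1).$$

Consequently $\ell_1+\ell_2=4\sqrt{\ln(1/\delta)}+o(1)$. The result follows from $B/A=e^{\vartheta(\ell_1+\ell_2)}$. □

### 4.2 Absolute deviation and CVaR constraints

**Theorem 9** *Let $\rho=\sigma_1$, suppose that there is no return constraint, and put $D:=\overline z-\underline z\in(0,\infty]$.*

*a) If $D>2\delta$, then*

$$\Omega^*=1+\frac{D-2\delta}{1-\mathbb E((z-\underline z-2\delta)^+)}.$$

*b) If $D\le2\delta$ and $\mathbb P$ is atomless, then $\Omega^*=1/(1+2\delta-D)$.*

**Proof.** Call $\overline v-\underline v$ the range of $v$. By (2) and (9), $\mathcal A$ consists of those $u$ with $\mathbb E(u)=1$ for which $z-u$ has range at most $2\delta$. It contains a positive constant if and only if $D\le2\delta$.

*a)* Put $g=(z-\underline z-2\delta)^+$. Since $g<z$, we have $\mathbb E(g)<1$.

Let $u\in\mathcal A$ with $H(u)<\infty$. The essential infimum of $z-u$ is at most $\underline z-\underline u$, so $z-u\le\underline z-\underline u+2\delta$. Hence $u\ge\underline u+g$. This gives

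$$\underline u\le1-\mathbb E(g),\qquad\overline u-\underline u\ge D-2\delta,$$

so $H(u)$ is at least the stated value. That value equals $H(1-\mathbb E(g)+g)$, and $1-\mathbb E(g)+g\in\mathcal A$. Apply (7).

*b)* Condition (10) says that $\omega z-1_F$ has range at most $2\delta\omega$. This range never exceeds $\omega D+1$, and $\omega\ge\zeta$. Therefore $\zeta^*\le1/(2\delta-D)$.

For $0<\eta<D/2$, choose $F\subset\{z<\underline z+\eta\}$ with $0<\mathbb P(F)<\eta$. This event is disjoint from $\{z>\overline z-\eta\}$, so the range is at least $\omega(D-2\eta)+1$. Hence

$$\zeta^*\ge\frac1{2\delta-D+2\eta}-\eta.$$

Let $\eta\downarrow0$ and apply Theorem 3*b*. □

For the CVaR, Theorem 5*b* shows that only the case $H(z)<\infty$ remains to be solved.

**Theorem 10** *Let $\rho=CVaR_{1-\alpha}$ and $H(z)<\infty$, and suppose that there is no return constraint. For $0\le t<1$ put*

$$\begin{aligned}a(t)&:=\max\{a\le\underline z;\ \mathbb E(\max\{a,z-t/\alpha\})\le1-t\},\\ b(t)&:=\min\{b\ge\overline z-t/\alpha;\ \mathbb E(\min\{b,z\})\ge1-t\}.\end{aligned}$$

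*Then*

$$\max\{1,\Omega^*\}=\min\{b(t)/a(t);\ 0\le t<1,\ t(R+k)\le k-c,\ a(t)>0\}.$$

**Proof.** The two defining sets are closed, and they contain $\underline z-t/\alpha$ and $\overline z$, respectively. So $a(t)$ and $b(t)$ exist, and $a(t)\le1-t\le b(t)$.

By (2) and (5), $u\in\mathcal A$ if and only if

$$z-t/\alpha\le u\le z,\qquad\mathbb E(u)=1-t$$

for some $t\ge0$ with $t(R+k)\le k-c$. If $H(u)<\infty$, then $t<1$. Moreover $\underline u$ and $\overline u$ belong to the two defining sets, so $0<\underline u\le a(t)$ and $\overline u\ge b(t)$.

Conversely, for a feasible $t$ we have $\max\{a(t),z-t/\alpha\}\le\min\{b(t),z\}$, and $1-t$ lies between the means of these two variables. A convex combination of them therefore belongs to $\mathcal A$ and takes values in $[a(t),b(t)]$. Apply (7). □

## 5 The Heston model and optimal omega

BBB complete stochastic volatility models by adding volatility-dependent assets. In this section only the stock and the bond are traded, and the riskless rate is normalized to zero.

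Let $W=(W^1,W^2)$ be a planar Brownian motion on $[0,T]$, with its augmented filtration $(\mathcal F_t)$. Fix $\kappa,\bar v,\xi,\lambda,V_0>0$ and $\chi\in(-1,1)$. Put $\bar\chi=\sqrt{1-\chi^2}$ and $W^v=\chi W^1+\bar\chi W^2$. The cumulative stock return $N$ and the variance $V$ satisfy (Heston, 1993)

$$dN_t=\lambda V_t\,dt+\sqrt{V_t}\,dW^1_t,\qquad dV_t=\kappa(\bar v-V_t)\,dt+\xi\sqrt{V_t}\,dW^v_t.$$

Each $V_t$, $t>0$, has a scaled non-central chi-square law, and $\int_0^TV_t\,dt$ has moments of all orders.

Let $S$ be the closure in $L^p$ of the claims $y_0+\int_0^T\pi\,dN$, where $y_0\in\mathbb R$ is the price and $\pi$ is bounded and predictable. The SDFs are those $z\in L^q$ with $\mathbb E(z)=1$ and $\mathbb E(z\int_0^T\pi\,dN)=0$ for all such $\pi$. We call $p$ *admissible* if one of them is strictly positive, as Section 2 requires.

For a continuous function $h=(h_1,h_2):[0,T]\to\mathbb R^2$, let $Z^h$ be the stochastic exponential of $\int\sqrt V\,h\cdot dW$.

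**Lemma 11** *$Z^h$ is a martingale, and $Z^h_T\in L^q$ for all $q>1$ close enough to $1$. If $h_1\equiv-\lambda$ and $Z_T^h\in L^q$, then $Z^h_T$ is an SDF. In particular, every large enough $p$ is admissible.*

**Proof.** Put $\ell=\max|h|$ and consider

$$\psi'=\tfrac12q(q-1)\ell^2+q\xi\ell\psi+\tfrac12\xi^2\psi^2,\qquad\psi(0)=0.$$

For $q=1$ the solution is zero. So for $q>1$ close to $1$ it exists on $[0,T]$, and it is non-negative. By Itô's formula, the positive process

$$(Z^h_t)^q\exp\Big(\psi(T-t)V_t+\kappa\bar v\int_0^{T-t}\psi(s)\,ds\Big)$$

has non-positive drift, and is thus a supermartingale. Hence $\mathbb E((Z^h_\tau)^q)$ is bounded over stopping times $\tau\le T$. This proves the first sentence.

Under $d\mathbb P^h=Z^h_T\,d\mathbb P$, the process $W-\int\sqrt V\,h\,dt$ is a Brownian motion, and $N$ has drift $(\lambda+h_1)V$. By Hölder's inequality, $\mathbb E^h(\int_0^TV_t\,dt)<\infty$. So the integrals of $\sqrt V$ times a bounded predictable process against this Brownian motion are $\mathbb P^h$-martingales. The remaining claims follow. □

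The next lemma uses three known ideas. Lower bounds on martingale densities are linked to bounds on expected wealth, as in Rokhlin and Schachermayer (2006). The SDF in *c)* is of the variance-dependent type used by Christoffersen *et al.* (2013). The inequality $\lambda\xi\le-2\kappa\chi$ is the limiting form, as risk aversion vanishes, of the parameter condition of Kraft (2005) for power utility.

**Lemma 12** *a) No SDF satisfies $H(z)<\infty$.*

*b) If $\lambda\xi>-2\kappa\chi$, then no SDF satisfies $\underline z>0$.*

*c) If $\lambda\xi\le-2\kappa\chi$, then for every large enough $p$ some SDF satisfies $\underline z>0$. If $(2+\sqrt2)\lambda\xi\le-\kappa\chi$, this holds for every $p\ge2$.*

**Proof.** *a)* Suppose that $H(z)<\infty$. Every claim $y$ of price zero satisfies $\mathbb E(zy^+)=\mathbb E(zy^-)$, and hence $\mathbb E(y)\le H(z)\mathbb E(y^-)$.

The variable $I=\mathbb E(\int_{T/2}^TV_t\,dt\mid\mathcal F_{T/2})$ is an affine function of $V_{T/2}$ with positive slope, so it is unbounded. Take $F=\{I>n\}$ and $y=1_F(N_T-N_{T/2})$. The drift of $N$ is non-negative, so the conditional Itô isometry gives $\mathbb E(y^-)\le\mathbb E(1_F\sqrt I)$. On the other hand,

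$$\mathbb E(y)=\lambda\mathbb E(1_FI)\ge\lambda\sqrt n\,\mathbb E(1_F\sqrt I)>0.$$

This is a contradiction for large $n$.

*b)* Suppose that $z\ge a>0$ is an SDF. Given $h$, let $\Gamma$ be the stochastic exponential of $\int(\lambda+h_1)\,dN$. Stopped when it first reaches a level $n>1$, it yields a positive marketed claim of price one, whose mean is therefore at most $1/a$. Fatou's lemma gives $\mathbb E(\Gamma_T)\le1/a$.

By Girsanov's theorem and the martingale property noted in the proof of Lemma 11, $v(t):=\mathbb E^h(V_t)$ is the solution of

$$v'=\kappa(\bar v-v)+\xi(\chi h_1+\bar\chi h_2)v,\qquad v(0)=V_0.\tag{13}$$

For the same reason,

$$\mathbb E^h(\ln\Gamma_T)=\tfrac12\int_0^T(\lambda+h_1)^2v\,dt,\qquad\mathbb E^h(\ln Z^h_T)=\tfrac12\int_0^T|h|^2v\,dt.$$

Jensen's inequality applied to $\mathbb E(\Gamma_T)=\mathbb E^h(\Gamma_T/Z^h_T)$ yields

$$\ln(1/a)\ge J(h):=\tfrac12\int_0^T(\lambda^2+2\lambda h_1-h_2^2)\,v\,dt.$$

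It remains to show that $J$ is unbounded above.

If $\chi\ge0$, take $h=(n,0)$. Then $v(t)\ge V_0e^{-\kappa t}$, so $J\to\infty$.

If $\chi<0$, put $\gamma=-\lambda/\chi$, so that $\gamma>2\kappa/\xi$. Take $h_2=\gamma\bar\chi$ and $v(t)=V_0+nt(T-t)$, and define $h_1$ by (13). Then

$$\lambda h_1v=\gamma^2\bar\chi^2v-\frac\gamma\xi(v'-\kappa\bar v+\kappa v).$$

Since $\lambda^2=\gamma^2\chi^2$ and $v(T)=v(0)$,

$$J(h)=\gamma\Big(\frac\gamma2-\frac\kappa\xi\Big)\int_0^Tv\,dt+\frac{\gamma\kappa\bar vT}\xi,$$

which tends to infinity with $n$.

*c)* Now $\chi<0$ and $\gamma=-\lambda/\chi\in(0,2\kappa/\xi]$. Take $h=\gamma(\chi,\bar\chi)$. Then $h_1=-\lambda$, so $Z^h_T$ is an SDF for large $p$ by Lemma 11. The equation for $V$ gives

$$\ln Z^h_T=\frac\gamma\xi(V_T-V_0-\kappa\bar vT)+\gamma\Big(\frac\kappa\xi-\frac\gamma2\Big)\int_0^TV_t\,dt\ge-\frac\gamma\xi(V_0+\kappa\bar vT).$$

For the last claim put $\psi=\sqrt2\gamma/\xi$. The drift of $(Z^h_t)^2\exp(\psi V_t-\kappa\bar v\psi t)$ equals the process itself times

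$$\Big(\gamma^2+(2\gamma\xi-\kappa)\psi+\tfrac12\xi^2\psi^2\Big)V_t=\psi\big((2+\sqrt2)\gamma\xi-\kappa\big)V_t\le0.$$

Hence $Z^h_T\in L^2$. □

**Theorem 13** *Consider the market above, with $p$ admissible, a coherent risk constraint on $L^p$, and any $k,c,m,R$ satisfying Assumption 1.*

*a) If $\Delta\subset L^\infty$, as for the CVaR, then $\Omega^*=\infty$.*

*b) If $\lambda\xi>-2\kappa\chi$, then $\Omega^*=\infty$.*

*c) If $\lambda\xi\le-2\kappa\chi$, there exists $p_0<\infty$, depending only on the model parameters and $T$, such that $\Omega^*<\infty$ whenever $p\ge p_0$ and $\rho$ is tail-sensitive. If $(2+\sqrt2)\lambda\xi\le-\kappa\chi$, one can take $p_0=2$ for every horizon.*

**Proof.** Statement *a)* follows from Theorem 5*b* and Lemma 12*a*. Statements *b)* and *c)* follow from Theorem 5*a* and Lemmas 12*b* and 12*c*. □

**Remark 14** For large $p$ one may take $z_\Pi=Z_T^{(-\lambda,0)}$. Conditionally on $W^v$ this variable is non-degenerate lognormal, so its essential bounds are $0$ and $\infty$. Theorem 13*c* therefore shows that Theorem 29*a* of BBB does not extend to incomplete markets: the whole set $\mathcal Z$ matters.

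For instance, $\kappa=5$, $\xi=0.3$, $\chi=-0.7$ and $\lambda=3$ satisfy $(2+\sqrt2)\lambda\xi\le-\kappa\chi$. With these parameters a CVaR constraint leaves omega unbounded, while a second-order mean-semideviation constraint makes the optimum finite at every horizon. □

## 6 Conclusion

Under Assumption 1, the optimal omega ratio with price, return and sublinear risk constraints is determined by the risk-adjusted SDFs (5). Formula (7) gives its value above one, and formula (8) gives it otherwise. Neither requires a complete market.

In complete markets these formulas lead to the optimal payoff under a standard deviation constraint, when the optimal ratio exceeds one. Without return constraint they also give the explicit values of Theorems 7*c*, 9 and 10, under the conditions stated there. For other risk measures they remain variational formulas.

Whether a coherent risk constraint can bound omega depends on whether some SDF is bounded away from zero. In the Heston model of Section 5 this happens, for a suitable $p$, exactly when $\lambda\xi\le-2\kappa\chi$. The least suitable $p$ has not been determined here.
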